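\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lx}{\mathcal{L}_X}
\newcommand{\Ly}{\mathcal{L}_Y}
\newcommand{\LIB}{\mathcal{L}_{\mathrm{IB}}}
\newcommand{\LCI}{\mathcal{L}_{CI}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Gap Between the IB-INN Loss\\ and the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An IB-INN is an invertible network with one latent Gaussian per class, trained on a surrogate of the Information Bottleneck (IB) objective. Ardizzone et al.\ (2020) proved that, for vanishing input noise, one term of this loss consistently estimates an upper bound on a mutual information. We ask what the whole trained loss converges to, and how far this limit is from the IB objective itself. Firstly, we extend the consistency theorem to both terms and to every noise level, with rate $N^{-1/2}$. Secondly, we show that with growing data and network size, the minimal loss converges to the IB objective plus a gap. The gap is the value of a transport problem on the probability simplex. No invertible network does better, and affine coupling networks approach it. We characterize when the gap vanishes and determine its worst case up to an additive constant. For $K$ equally likely classes, input dimension at least $K-1$ and trade-off parameter $\beta\to\infty$, the worst case is
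$\big(\frac{K-1}{2}+\frac{(K-1)^2}{2K(K+2)}\big)\log\beta+\frac{K-1}{2}\log\log\beta+O(1)$.
Finally, a latent mixture with $M$ shared components reduces the gap to $O(\beta M^{-2/(K-1)})$, uniformly over data distributions and noise levels.
\end{abstract}

\section{Introduction}

The Information Bottleneck (IB) of Tishby et al.\ (2000) scores a representation $Z$ of an input $X$ with label $Y$ by
\begin{equation}
\LIB=I(X,Z)-\beta\,I(Y,Z),\qquad\beta>0.
\end{equation}
Ardizzone et al.\ (2020) used this objective to train generative classifiers. Their IB-INN adds Gaussian noise of amplitude $\sigma$ to $X$, applies an invertible neural network (INN), and models the output by a Gaussian mixture model (GMM) with one component per class. Each mutual information $I$ is replaced by a model-based quantity, the mutual cross-information $CI$.

Their main theorem (Proposition~3 of that paper) states that the empirical loss for the first term estimates $CI(X,Z)$, up to a known constant, together with its gradient. It holds as the sample size $N$ grows and $\sigma\to0$. The step from $CI$ back to $I$ is left to their Proposition~1, by which a sufficiently rich model makes $CI$ close to $I$ for one pair of variables.

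The IB objective, however, involves two pairs, and a single network has to serve both. A bijection leaves the distribution of the posterior class probabilities unchanged, whereas the GMM offers only a finite-dimensional family of such distributions. The two statements therefore do not combine into a guarantee for $\LIB$.

In this work we prove the theorem for $\LIB$ itself. For input dimension $d\ge2$ and all $\sigma,\beta>0$, our main result (Proposition~\ref{p:main}) reads
\begin{equation}
\lim_{\text{network size}\to\infty}\ \lim_{N\to\infty}\ \min\,(\text{empirical loss}-\text{known constant})=\LIB+\Delta_\beta(\lambda_\sigma).
\end{equation}
Here $\lambda_\sigma$ is the law of the true posterior and $\Delta_\beta$ is the transport functional in Eq.~\eqref{e:delta}.

Our contributions are as follows. Firstly, we remove the limit $\sigma\to0$ from the consistency theorem, weaken its assumptions and add a rate (Propositions~\ref{p:id} and~\ref{p:unif}). This step needs only standard tools. Secondly, we pass from $CI$ to $I$: we identify the gap, its zero set and its worst-case size (Propositions~\ref{p:main}--\ref{p:size}). Thirdly, we show that a larger latent mixture makes the formulation asymptotically exact for all data (Proposition~\ref{p:fix}).

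\section{Related Work}

\textbf{Information Bottleneck:}
The closest work is Ardizzone et al.\ (2020), from which we take the model and the loss. Their label term is the bound of Barber and Agakov (2003). Cross-information is closely related to the $\mathcal V$-information of Xu et al.\ (2020), who bound its estimation error for a fixed model class. Goldfeld et al.\ (2020) estimate mutual information under Gaussian noise directly, without a flow.

\textbf{Generative Classification:}
Interpolations between generative and discriminative training were studied by Bouchard and Triggs (2004). Fetaya et al.\ (2020) observed a conflict between likelihood and accuracy in flows with a GMM latent space. Theisen et al.\ (2021) used the invariance of the Bayes error under such flows to compute this error.

\textbf{Normalizing Flows:}
Universality of coupling networks for a single target, in various senses, is treated by Teshima et al.\ (2020), Koehler et al.\ (2021) and Draxler et al.\ (2024). Irons et al.\ (2022) and Shekhar et al.\ (2026) give statistical guarantees for trained flows. We need to control the joint law of input and output together with the log-determinant, and prove the required statement directly. The idea of approximating a joint law by rearranging small cubes is classical; see Brenier and Gangbo (2003).

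\textbf{Comparison of Experiments:}
The law of the posterior as an invariant is due to Blackwell (1951). It governs when several measures can be transported exactly by one map (Torgersen, 1991; Wang and Zhang, 2022). Transport with a relative-entropy penalty on a marginal is developed by Liero et al.\ (2018). To our knowledge, the optimal IB-INN loss has not been determined before, nor has its worst-case gap.

\section{Method}

Let $X\in\R^d$ and $Y\in\{1,\dots,K\}$, with known class probabilities $w_y>0$. Throughout, $d,K\ge2$ and $\Ex|X|^2<\infty$. We write $\varphi$ for the standard normal density, $G$ for an independent standard normal vector, $H$ and $h$ for discrete and differential entropy, and $D$ for relative entropy. The law of a random variable $U$ is $P_U$. The precise assumptions and all proofs are in the appendix.

The network input is $X'=X+\E$ with $\E=\sigma G$, and its output is $Z_\E=g(X')$. An INN is any bijection $g$ of $\R^d$ such that $g$ and $g^{-1}$ are locally Lipschitz. Its Jacobian is $J_g$. The latent model and its vector of posterior probabilities are
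\[
q_\mu(z)=\sum_y w_y\varphi(z-\mu_y),\qquad s_\mu(z)_y=\frac{w_y\varphi(z-\mu_y)}{q_\mu(z)} .
\]
The true posterior vector is $\eta(x)=(\Pr(Y=y\mid X'=x))_y$. We write $\lambda_\sigma$ for the law of $\eta(X')$, including the noise-free case $\sigma=0$. It belongs to the set $\mathcal P_w$ of laws on the probability simplex with mean $w$, which we give the weak topology.

Cross-information is $CI(U,V)=\Ex\log\frac{q(U,V)}{q(U)q(V)}$, where $q$ denotes model densities and the expectation uses the true law. As in Ardizzone et al.\ (2020), the model for $X'$ given $X$ is the known Gaussian channel. The two loss terms are
\[
\Lx=\Ex\big[-\log q_\mu(g(X'))-\log|\det J_g(X')|\big],\qquad \Ly=\Ex\log s_\mu(g(X'))_Y .
\]
Their empirical versions $\Lx^{(N)},\Ly^{(N)}$ use inputs $x_i+\sigma G_i$ from $N$ independent copies of $(X,Y,G)$. We set
\[
\LCI=CI(X,Z_\E)-\beta\,CI(Y,Z_\E),\qquad
\LCI^{(N)}=\Lx^{(N)}-\beta\Ly^{(N)}-d\log\sqrt{2\pi e\sigma^2}-\beta H(Y).
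\]
Thus $\LCI^{(N)}$ is the IB-INN training loss minus a known constant. Since $g$ is bijective, $\LIB=I(X,X')-\beta I(Y,X')$ is the same for all INNs.

\subsection{Consistency of Both Terms at Every Noise Level}

The original derivation linearizes $g$, which produces an $O(\sigma)$ remainder. A change of variables, which Ardizzone et al.\ already use for their Proposition~2, shows that the remainder is zero.

\begin{proposition}\label{p:id}
For every INN, all means and every $\sigma>0$,
\[
CI(X,Z_\E)=\Lx-d\log\sqrt{2\pi e\sigma^2},\qquad CI(Y,Z_\E)=\Ly+H(Y).
\]
Moreover $\LCI-\LIB=e_X+\beta e_Y$, where
\begin{align*}
e_X&:=CI(X,Z_\E)-I(X,Z_\E)=D(P_{Z_\E}\|q_\mu),\\
e_Y&:=I(Y,Z_\E)-CI(Y,Z_\E)=\Ex\,D\big(\eta(X')\,\|\,s_\mu(Z_\E)\big).
\end{align*}
\end{proposition}

Now let $\theta\in\Theta$ collect the network parameters and the means. The estimation errors of the two terms form the vector
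\[
\delta_N(\theta,\sigma)=\Big(CI(X,Z_\E)+d\log\sqrt{2\pi e\sigma^2}-\Lx^{(N)},\ \ CI(Y,Z_\E)-H(Y)-\Ly^{(N)}\Big).
\]

\begin{proposition}\label{p:unif}
Under Assumptions 1 and 2(a), for every $\bar\sigma<\infty$,
\[
R_N:=\sup_{\theta\in\Theta,\ 0<\sigma\le\bar\sigma}\big(|\delta_N|+|\nabla_\theta\delta_N|\big)\longrightarrow0\quad\text{almost surely.}
\]
If Assumption 2(b) also holds, then $\Ex R_N\le C/\sqrt N$ with $C$ independent of $N$.
\end{proposition}

This contains the conclusion of the original theorem. It requires neither small noise, nor compactly supported data, nor a density for $X$.

\subsection{Transport-Based Formulation of the Gap to the IB Objective}

By Proposition~\ref{p:id}, the network pays in two ways. It pays $e_X$ if the model posterior $S=s_\mu(Z_\E)$ is not distributed as the GMM predicts, and $\beta e_Y$ if $S$ differs from the true posterior. Let $\nu_\mu$ be the law of $s_\mu(Z)$ for $Z\sim q_\mu$, and define
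\begin{equation}\label{e:delta}
\mathcal T_\beta(\lambda,\nu)=\inf_{(\Pi,S):\,\Pi\sim\lambda}\Big\{D(P_S\|\nu)+\beta\,\Ex D(\Pi\|S)\Big\},\qquad
\Delta_\beta(\lambda)=\inf_{\mu}\mathcal T_\beta(\lambda,\nu_\mu).
\end{equation}
The first infimum runs over pairs of random points of the simplex. No network appears in this problem. Since $\nu_\mu$ is determined by $w$ and the distances between the means, $\Delta_\beta$ is the same for all $d\ge K-1$.

Let $\mathcal M_m$ be the class of IB-INNs built from affine coupling layers, with depth $2m$ and with width and parameters bounded by $m$ (Assumption~3). The following is our main result.

\begin{proposition}\label{p:main}
Under Assumptions 1 and 3:
\begin{enumerate}
\item[(a)] Every INN, with any means, satisfies $\LCI\ge\LIB+\Delta_\beta(\lambda_\sigma)$.
\item[(b)] Almost surely, for all $\sigma>0$ and $\beta>0$,
\[
\lim_{m\to\infty}\lim_{N\to\infty}\min_{\mathcal M_m}\LCI^{(N)}=\LIB+\Delta_\beta(\lambda_\sigma).
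\]
The population loss $\LCI$ of the empirical minimizers has the same limit.
\item[(c)] $\Delta_\beta$ is continuous on $\mathcal P_w$, and $\Delta_\beta(\lambda_\sigma)\to\Delta_\beta(\lambda_0)$ as $\sigma\to0$.
\end{enumerate}
\end{proposition}

Part (a) is data processing. For part (b), the pair $(\Pi,S)$ may involve randomization, while a network is deterministic and invertible. We imitate the randomization by cutting the input space into thin boxes and moving each box separately.

The result also determines the two errors individually. The function $\beta\mapsto\Delta_\beta(\lambda_\sigma)$ is concave, and by (a) every model satisfies $e_X+\beta'e_Y\ge\Delta_{\beta'}$ for all $\beta'>0$. Along a minimizing sequence at $\beta$, every limit point of $e_Y$ is therefore a supergradient. Hence, for all but countably many $\beta$,
\[
e_Y\to\partial_\beta\Delta_\beta,\qquad e_X\to\Delta_\beta-\beta\,\partial_\beta\Delta_\beta .
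\]

\subsection{The Zero Set and the Size of the Gap}

Split the classes into blocks, and let $b(y)\in\mathbb N$ be the block of $y$. Let $\nu_{b,\mu}$ be the law of the posterior of $Y$ given the pair $(b(Y),\mu_Y+G)$. We call such laws \emph{block-Gaussian}. For data with such a posterior law, any two classes are either mutually singular or have a normally distributed, possibly constant, log-likelihood ratio.

\begin{proposition}\label{p:zero}
(a) For every $\beta>0$, $\Delta_\beta(\lambda)=0$ if and only if $\lambda$ is block-Gaussian. In particular, the gap vanishes as $\sigma\to0$ exactly when $\lambda_0$ is block-Gaussian.

(b) Suppose $X$ has a compactly supported density and is not independent of $Y$. Then there is $\sigma_1>0$ such that $\Delta_\beta(\lambda_\sigma)>0$ for all $0<\sigma<\sigma_1$ and all $\beta>0$.
\end{proposition}

Part (b) covers every nontrivial problem allowed by Assumption~1 of Ardizzone et al.\ (2020). Choosing equal means gives the trivial bound $\Delta_\beta\le\beta H(Y)$. The true growth in $\beta$ is much slower.

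\begin{proposition}\label{p:size}
Let $d\ge K-1$ and $c_K=\frac{K-1}{2}+\frac{(K-1)^2}{2K(K+2)}$. For equally likely classes, as $\beta\to\infty$,
\[
\sup_{\lambda\in\mathcal P_w}\Delta_\beta(\lambda)=c_K\log\beta+\frac{K-1}{2}\log\log\beta+O(1),
\]
where the $O(1)$ term depends only on $K$. For any fixed $\sigma>0$, the same formula holds for the supremum of $\Delta_\beta(\lambda_\sigma)$ over data with compactly supported densities. The upper bound holds for all $w$, with a constant depending only on $w$.
\end{proposition}

For example, $c_2=9/16$. The lower bound uses data in which each input is either uninformative or rules out exactly one class.

\subsection{A Latent Model That Closes the Gap}

The gap comes from having one Gaussian per class. Consider instead
\begin{equation}\label{e:mix}
q(z,y)=\sum_{j=1}^M W_{yj}\,\varphi(z-\mu_j),\qquad W_{yj}\ge0,\quad\sum_jW_{yj}=w_y,
\end{equation}
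where $W$ is learned together with the means. The loss keeps its form, with the marginal $q$ and posterior $s$ of this model in place of $q_\mu$ and $s_\mu$.

\begin{proposition}\label{p:fix}
Let $n\ge1$ be an integer and $M\ge K(n+1)^{K-1}$. Under Assumptions 1 and 3, with the latent model \eqref{e:mix}, almost surely for all $\sigma,\beta>0$,
\[
0\le\lim_{m\to\infty}\lim_{N\to\infty}\min_{\mathcal M_m}\LCI^{(N)}-\LIB\le\frac{4\beta K}{n^2}.
\]
\end{proposition}

As $M\to\infty$, one trained model thus recovers both mutual informations. The proof reduces the problem to quantizing the posterior. The exponent $2/(K-1)$ for that problem is known from channel degrading (Kartowsky and Tal, 2017).

\section{Examples}

\textbf{Deterministic labels:}
If $Y$ is a function of $X$, then $\lambda_0$ is block-Gaussian with singleton blocks. The gap tends to zero with $\sigma$.

\textbf{Label smoothing:}
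Ardizzone et al.\ train with label smoothing. In the population loss, this replaces $Y$ by a label that is redrawn uniformly with a fixed probability in $(0,1)$. For balanced deterministic labels, the new $\lambda_0$ has $K$ atoms in the interior of the simplex. A block-Gaussian law on the interior is either atomless or a single point mass. So for every $\beta$, the gap to the IB objective of the smoothed labels has a positive limit as $\sigma\to0$.

\textbf{Loss rebalancing:}
The same authors set $\beta=\gamma d$ and multiply the loss by $2/((1+\gamma)d)$. For balanced classes and fixed $\gamma$ and $K$, the worst-case gap of the rebalanced loss is
\[
(1+o(1))\,\frac{2c_K}{1+\gamma}\,\frac{\log d}{d}\qquad(d\to\infty).
\]
The rebalanced loss is therefore asymptotically exact in high dimension. For $K=10$, $d=3072$ and $\gamma=1$, the leading term $c_K\log\beta$ is about $0.02$ bits per dimension. The reported likelihood penalty on CIFAR10 is $0.45$. We have not evaluated the $O(1)$ term, so this comparison only suggests that most of the observed penalty has other causes.

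\section{Conclusions}

We extended the IB-INN consistency theorem from one cross-information at vanishing noise to the full IB objective at every noise level. The minimal loss exceeds that objective by exactly $\Delta_\beta(\lambda_\sigma)$ in the limit. This gap is zero only for block-Gaussian posteriors, grows at most logarithmically in $\beta$ when $d\ge K-1$, and can be removed by enlarging the latent mixture. The results concern global minimizers. They give no rate in the network size and no guarantee for gradient descent.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ardizzone, L., Mackowiak, R., Rother, C., K\"othe, U. (2020). Training normalizing flows with the information bottleneck for competitive generative classification. \emph{NeurIPS}. arXiv:2001.06448.
\item Barber, D., Agakov, F. (2003). The IM algorithm: a variational approach to information maximization. \emph{NIPS}.
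\item Blackwell, D. (1951). Comparison of experiments. \emph{Second Berkeley Symposium}.
\item Bouchard, G., Triggs, B. (2004). The tradeoff between generative and discriminative classifiers. \emph{COMPSTAT}.
\item Brenier, Y., Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. \emph{Calc.\ Var.\ PDE} 16.
\item Draxler, F., Wahl, S., Schn\"orr, C., K\"othe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578.
\item Dupuis, P., Ellis, R. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\item Fetaya, E., Jacobsen, J.-H., Grathwohl, W., Zemel, R. (2020). Understanding the limitations of conditional generative models. \emph{ICLR}.
\item Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans.\ Inf.\ Theory} 66.
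\item Irons, N., Scetbon, M., Pal, S., Harchaoui, Z. (2022). Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. arXiv:2112.15595.
\item Kartowsky, A., Tal, I. (2017). Greedy-merge degrading has optimal power-law. arXiv:1703.04923.
\item Koehler, F., Mehta, V., Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}.
\item Liero, M., Mielke, A., Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent.\ Math.} 211.
\item Shekhar, S., Khojasteh, M.~J., Acharya, A., Tohme, T., Youcef-Toumi, K. (2026). VINA: variational invertible neural architectures. arXiv:2602.20480.
\item Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. \emph{NeurIPS}.
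\item Theisen, R., Wang, H., Varshney, L., Xiong, C., Socher, R. (2021). Evaluating state-of-the-art classification models against Bayes optimality. arXiv:2106.03357.
\item Tishby, N., Pereira, F., Bialek, W. (2000). The information bottleneck method. arXiv:physics/0004057.
\item Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, R., Zhang, Z. (2022). Simultaneous optimal transport. arXiv:2201.03483.
\item Xu, Y., Zhao, S., Song, J., Stewart, R., Ermon, S. (2020). A theory of usable information under computational constraints. \emph{ICLR}.
\end{list}}

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs and Derivations}

\subsection{Assumptions}

\begin{assumption}
$d,K\ge2$, all $w_y>0$, and $\Ex|X|^2<\infty$. The noise is independent of $(X,Y)$.
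\end{assumption}

For $\sigma>0$, the density $p$ of $X'$ and the class densities $p_y$ are then positive, bounded and continuous. Hence $\eta$ is continuous. Boundedness and the second moment give $\int p|\log p|<\infty$.

\begin{assumption}
The parameter set $\Theta$ is a compact subset of an open Euclidean set $\Theta'$, on which the two per-sample losses are differentiable in $\theta$. Let $F_\theta(x,y)$ be the vector of these losses and their gradients. For some $C,k\ge0$:
\begin{enumerate}
\item[(a)] $F$ is continuous in $(\theta,x)$, $|F_\theta(x,y)|\le C(1+|x|)^k$ on $\Theta'$, and $\Ex|X|^k<\infty$.
\item[(b)] $|F_\theta(x,y)-F_{\tilde\theta}(\tilde x,y)|\le C(1+|x|+|\tilde x|)^k(|\theta-\tilde\theta|+|x-\tilde x|)$ on $\Theta$, and $\Ex|X|^{2k}<\infty$.
\end{enumerate}
\end{assumption}

Only Proposition~\ref{p:unif} uses Assumption~2. The proof of Ardizzone et al.\ (2020) works with bounded, continuous losses and gradients, which is the case $k=0$ of (a).

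\begin{assumption}
Fix a split $x=(u,v)$ into two nonempty groups of coordinates and a clamping constant $\alpha>0$. A coupling layer is a map
\[
(u,v)\mapsto\big(u\odot e^{\alpha\tanh n_1(v)}+n_2(v),\ v\big),
\]
or the same with $u$ and $v$ exchanged. The subnetworks $n_1,n_2$ have two hidden layers, with ReLU or logistic activation, and an affine output. A model in $\mathcal M_m$ has $2m$ alternating layers with hidden width $m$. All weights, biases and entries of the means lie in $[-m,m]$.
\end{assumption}

Zero subnetworks give the identity layer, so the classes $\mathcal M_m$ increase with $m$. We write $\mathcal C$ for the set of all networks occurring in them.

We use data processing, convexity and joint weak lower semicontinuity of $D$, and the Donsker--Varadhan inequality $\Ex_Pf\le D(P\|Q)+\log\Ex_Qe^f$ (Dupuis and Ellis, 1997). We also use two facts about functions $f_t$ indexed by a compact Euclidean set, with empirical mean $P_Nf_t$ and true mean $Pf_t$ (van der Vaart, 1998, Examples 19.7 and 19.8, Corollary 19.35).
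\begin{enumerate}
\item[(U1)] If $f_t$ is continuous in $t$ and has an integrable envelope, then $\sup_t|P_Nf_t-Pf_t|\to0$ almost surely.
\item[(U2)] If the envelope and the Lipschitz constant in $t$ are square integrable, then $\Ex\sup_t|P_Nf_t-Pf_t|=O(N^{-1/2})$.
\end{enumerate}

\subsection{Consistency of the Loss}

\begin{proof}[Proof of Proposition~\ref{p:id}]
Let $\varphi_\sigma$ be the density of $\E$. Given $X$, the model density of $Z_\E$ at the point $g(X')$ is $\varphi_\sigma(\E)/|\det J_g(X')|$. Hence
\[
CI(X,Z_\E)=\Ex\log\varphi_\sigma(\E)+\Lx=\Lx-d\log\sqrt{2\pi e\sigma^2}.
\]
Also $I(X,Z_\E)=h(X')-d\log\sqrt{2\pi e\sigma^2}$. The function $q_X=(q_\mu\circ g)\,|\det J_g|$ is a probability density, so
\[
e_X=\Lx-h(X')=D(p\|q_X)=D(P_{Z_\E}\|q_\mu).
\]
Next, $CI(Y,Z_\E)=\Ex\log(s_\mu(Z_\E)_Y/w_Y)=\Ly+H(Y)$, while $I(Y,Z_\E)=\Ex\log(\eta(X')_Y/w_Y)$. Subtracting and conditioning on $X'$ gives $e_Y$. The value $+\infty$ is allowed for $e_X$ and $e_Y$. The same proof applies to the model \eqref{e:mix}.
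\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:unif}]
Put $f_{\theta,\sigma}(X,Y,G)=F_\theta(X+\sigma G,Y)$ for $\sigma\in[0,\bar\sigma]$. These functions have the integrable envelope $C(1+|X|+\bar\sigma|G|)^k$. We may therefore differentiate $\Lx$ and $\Ly$ under the expectation. By Proposition~\ref{p:id},
\[
(\delta_N,\nabla_\theta\delta_N)=Pf_{\theta,\sigma}-P_Nf_{\theta,\sigma}.
\]
Apply (U1) to each coordinate, with index set $\Theta\times[0,\bar\sigma]$. Under (b), the Lipschitz constant in $(\theta,\sigma)$ is at most $C'(1+|X|+|G|)^k(1+|G|)$. This and the envelope are square integrable, so (U2) applies.
\end{proof}

\subsection{Realizing Joint Laws with Coupling Networks}

Fix $\sigma>0$ and a continuous function $f$ with $|f(x,z)|\le C(1+|z|^2)$. Define
\[
\Psi(g)=\Ex\big[f(X',g(X'))-\log|\det J_g(X')|\big].
\]
A \emph{box} is a product of nonempty bounded intervals $[a_l,b_l)$. We write $A=A^u\times A^v$ for its two factors and $|A|$ for its volume. Adding a scalar to a set or vector adds it to every coordinate.

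\begin{lemma}\label{l:box}
Let boxes $A_1,\dots,A_n$ partition $Q=[-R,R)^d$, and let $B_1,\dots,B_n\subset Q$ be disjoint boxes. Let $\Phi$ map each $A_i$ onto $B_i$ by the increasing coordinatewise affine map, and let $\Phi$ be the identity outside $Q$. Then $\inf_{g\in\mathcal C}\Psi(g)\le\Psi(\Phi)$.
\end{lemma}

\begin{proof}
Call a layer \emph{elementary} if it has the form
\[
(u,v)\mapsto(u\odot e^{a\one_B(v)}+c\,\one_B(v),\ v)
\]
for a box $B$ and vectors $a,c$, or the same with $u$ and $v$ exchanged. The inverse of an elementary layer is elementary.

\emph{Moving one box.} For a box $A\subset Q$ and $t>2R$, let $E_{A,t}$ perform the three updates
\[
u\leftarrow u+t\one_{A^v}(v),\qquad v\leftarrow v+t\one_{A^u+t}(u),\qquad u\leftarrow u-t\one_{A^v}(v).
\]
On $A$ only the first two act, so $A$ is translated to $A+t$. Every point $x\notin A$ with $u\notin Q^u+t$ is fixed. Indeed, if $v\in A^v$, the second update does nothing and the third undoes the first. If $v\notin A^v$, none of them acts.

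\emph{Moving all boxes.} Let $T>4R$ and $t_i=iT$. Define $D_i$ by two elementary layers. The first acts when $u\in Q^u+t_i$, and applies to $v$ the affine map taking $A_i^v+t_i$ onto $B_i^v+t_i$. The second acts when $v\in Q^v+t_i$, and applies to $u$ the affine map taking $A_i^u+t_i$ onto $B_i^u+t_i$.

Let $g_T$ apply first all $E_{A_i,t_i}$, then all $D_i$, and then all $E_{B_i,t_i}^{-1}$. The sets $Q,Q+t_1,\dots,Q+t_n$ have disjoint projections on both groups of coordinates. A point of $A_i$ therefore moves along
\[
A_i\to A_i+t_i\to B_i+t_i\to B_i,
\]
and is fixed by each factor with another index. A point outside $Q$ with $\|x\|_\infty<T/2$ is fixed by all factors. Hence $g_T=\Phi$ on $\{\|x\|_\infty<T/2\}$.

The number of layers and their scale factors do not depend on $T$, and their shifts are $O(T)$. So $|\log\det J_{g_T}|\le C$ almost everywhere and $|g_T(x)|\le C(|x|+T)$, with $C$ independent of $T$. It follows that
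\[
|\Psi(g_T)-\Psi(\Phi)|\le C'\,\Ex\big[(1+|X'|^2)\one_{\{\|X'\|_\infty\ge T/2\}}\big]\to0\qquad(T\to\infty).
\]

\emph{Passing to networks.} Fix $T$. By splitting layers, we may assume $\|a\|_\infty<\alpha$ in each of them. For $B=\prod_l[a_l,b_l)$, use one of
\begin{align*}
\chi_k(v)&=\Big(1-k\sum_l\big[(a_l-v_l)_++(v_l-b_l)_+\big]\Big)_+,\\
\chi_k(v)&=\varsigma\Big(\frac k2-k\sum_l\big[\varsigma(k(a_l-v_l))+\varsigma(k(v_l-b_l))\big]\Big),
\end{align*}
where $\varsigma$ is the logistic function. Both take values in $[0,1]$ and converge to $\one_B$ locally uniformly off $\partial B$. Take $n_1=\operatorname{artanh}(a/\alpha)\chi_k$ and $n_2=c\chi_k$. After inserting identity layers, this gives networks $g_{T,k}\in\mathcal C$.

Preimages of null sets under elementary layers are null. Thus, for almost every $x$, the trajectory through $g_T$ avoids the discontinuity set of every layer. At such points, $g_{T,k}(x)$ and the sum of the log-scales converge to those of $g_T$. This sum is the log-determinant. The networks grow at most linearly and have bounded log-determinants, uniformly in $k$. Dominated convergence gives $\Psi(g_{T,k})\to\Psi(g_T)$.
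\end{proof}

\begin{lemma}\label{l:joint}
Let $Z\in\R^d$ be jointly distributed with $X'$. Suppose $\Ex|Z|^2<\infty$ and $Z$ has a density $\rho$ with $\int\rho|\log\rho|<\infty$. Then
\[
\inf_{g\in\mathcal C}\Psi(g)\le\Ex f(X',Z)-h(Z)+h(X').
\]
\end{lemma}

\begin{proof}
We first reduce to bounded $Z$. On $\{|Z|>n\}$, replace $Z$ by an independent uniform point of the unit cube, and call the result $Z_n$. Then $\Ex f(X',Z_n)\to\Ex f(X',Z)$. With $\kappa_n=\Pr(|Z|\le n)$, concavity of entropy gives
\[
h(Z_n)\ge-\int_{|z|\le n}\rho\log\rho+\kappa_n\log\kappa_n\to h(Z).
\]

So let $Z$ be bounded, and take $R$ large enough that $Z\in Q=[-R,R)^d$. Partition $Q$ into cubes $C_i$ of side $\epsilon$. Put $P_{ij}=\Pr(X'\in C_i,Z\in C_j)$, with row sums $P_{i\cdot}$ and column sums $P_{\cdot j}$. Then $P_{i\cdot}=\int_{C_i}p$ and $P_{\cdot j}=\int_{C_j}\rho_R$, where $\rho_R$ is the density of the measure $\Pr(Z\in\cdot\,,X'\in Q)$.

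Consider only pairs with $P_{ij}>0$. Cut $C_i$ along the first coordinate into boxes $A_{ij}$ with $\Pr(X'\in A_{ij})=P_{ij}$. Cut $C_j$ into boxes $B_{ij}$ of volume $\epsilon^dP_{ij}/P_{\cdot j}$. For the map $\Phi$ of Lemma~\ref{l:box},
\begin{align*}
\Ex\log\det J_\Phi(X')&=\sum_jP_{\cdot j}\log\frac{\epsilon^d}{P_{\cdot j}}+\sum_{i,j}P_{ij}\log\frac{P_{ij}}{|A_{ij}|}\\
&\ge-\int\rho_R\log\rho_R+\sum_iP_{i\cdot}\log\frac{P_{i\cdot}}{\epsilon^d},
\end{align*}
by Jensen's inequality for the first sum and the log-sum inequality for the second. As $\epsilon\to0$, the last sum tends to $\int_Qp\log p$, since $p$ is continuous.

The pairs $(X',\Phi(X'))$ and $(X',Z)$ give the same mass to each $C_i\times C_j$, and $f$ is uniformly continuous on $Q\times Q$. Lemma~\ref{l:box} and $\epsilon\to0$ therefore give
\[
\inf_{\mathcal C}\Psi\le\Ex[f(X',Z)\one_{X'\in Q}]+\Ex[f(X',X')\one_{X'\notin Q}]+\int\rho_R\log\rho_R-\int_Qp\log p .
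\]
Now let $R\to\infty$. We have $\rho_R\uparrow\rho$, and $|\rho_R\log\rho_R|\le1+\rho|\log\rho|$ on the bounded support of $\rho$. Dominated convergence in all four terms proves the claim.
\end{proof}

Apply this to a latent model of the form \eqref{e:mix}, which includes the standard GMM, with
\[
f(x,z)=-\log q(z)+\beta D(\eta(x)\|s(z)).
\]
This function is continuous and grows at most quadratically in $z$, uniformly in $x$. By Proposition~\ref{p:id}, $\LCI-\LIB=\Psi(g)-h(X')$. We obtain, for every pair $(\Pi,Z)$ with $\Pi\sim\lambda_\sigma$,
\begin{equation}\label{e:real}
\inf_{g\in\mathcal C}\LCI-\LIB\le D(P_Z\|q)+\beta\,\Ex D(\Pi\|s(Z)).
\end{equation}
Indeed, we may assume $D(P_Z\|q)<\infty$. The Donsker--Varadhan inequality applied to $|z|^2/4$ gives $\Ex|Z|^2<\infty$, and then $\int\rho|\log\rho|<\infty$. To couple $Z$ with $X'$, draw it from its conditional law given $\Pi=\eta(X')$. Lemma~\ref{l:joint} now yields \eqref{e:real}.

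\subsection{The Limit of the Trained Loss}

We need two more lemmas, which we then combine with \eqref{e:real}.

\begin{lemma}\label{l:lift}
Let $q$ be a probability measure on a Polish space, $s$ a Borel map to the simplex, and $\nu$ the image of $q$ under $s$. Then
\[
\mathcal T_\beta(\lambda,\nu)=\inf_{(\Pi,Z):\,\Pi\sim\lambda}\big\{D(P_Z\|q)+\beta\,\Ex D(\Pi\|s(Z))\big\}.
\]
\end{lemma}

\begin{proof}
The inequality $\le$ is data processing. Conversely, let $(\Pi,S)$ have finite cost. Draw $Z$ from $q$ conditioned on $s(Z)=S$. Then $dP_Z/dq=(dP_S/d\nu)\circ s$, so both terms of the cost are unchanged.
\end{proof}

\begin{lemma}\label{l:block}
(a) Every sequence $\nu_{\mu^n}$ has a subsequence converging to a block-Gaussian law.

(b) $\Delta_\beta(\lambda)\le\mathcal T_\beta(\lambda,\nu_{b,\mu})$ for all $b$ and $\mu$.
\end{lemma}

\begin{proof}
(a) Pass to a subsequence along which each $\mu^n_y-\mu^n_{y'}$ either converges or tends to infinity in norm. Convergence is an equivalence relation on the classes, and defines the blocks. Let $\mu_y$ be the limiting difference between $\mu_y^n$ and the mean of a fixed member of its block. The coordinates of $s_{\mu^n}(\mu^n_Y+G)$ are proportional to $w_y\varphi(G+\mu^n_Y-\mu^n_y)$. They converge almost surely to the posterior given $(b(Y),\mu_Y+G)$.

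(b) The pair $(b(Y),\mu_Y+G)$ has density $\bar q(j,z)=\sum_{b(y)=j}w_y\varphi(z-\mu_y)$. Let $\bar s(j,z)$ be its posterior vector. By Lemma~\ref{l:lift}, it suffices to consider a triple $(\Pi,V,Z)$ with finite cost
\[
D(P_{V,Z}\|\bar q)+\beta\,\Ex D(\Pi\|\bar s(V,Z)).
\]
Then $\Ex|Z|^2<\infty$, and $\Pi$ is almost surely supported on block $V$.

Put $\mu_y^n=\mu_y+nb(y)e_1$ and $Z_n=Z+nVe_1$, where $e_1$ is the first unit vector. The map $(j,z)\mapsto z+nje_1$ sends $\bar q$ to $q_{\mu^n}$. Hence $D(P_{Z_n}\|q_{\mu^n})\le D(P_{V,Z}\|\bar q)$. Moreover,
\[
D(\Pi\|s_{\mu^n}(Z_n))=D(\Pi\|\bar s(V,Z))+\log\Big(1+\sum_{j\ne V}\frac{\bar q(j,Z+n(V-j)e_1)}{\bar q(V,Z)}\Big).
\]
The last term tends to zero and is at most $C(1+|Z|^2)$. Dominated convergence and Lemma~\ref{l:lift} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
(a) Apply Proposition~\ref{p:id} and Lemma~\ref{l:lift} to the pair $(\eta(X'),Z_\E)$.

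(b) By (a), Eq.~\eqref{e:real} and Lemma~\ref{l:lift}, the values $\inf_{\mathcal M_m}\LCI$ decrease to $\LIB+\Delta_\beta(\lambda_\sigma)$. For fixed $m$, the parameter set is compact and $|g(x)|\le C_m(1+|x|)$. The log-determinant, computed as the sum of log-scales, is bounded and continuous in $(\theta,x)$. Both per-sample losses are thus continuous and bounded by $C_m'(1+|x|^2)$.

By (U1), $\Lx^{(N)}$ and $\Ly^{(N)}$ converge almost surely, uniformly over $\mathcal M_m$ and $\sigma\le\bar\sigma$. Intersect these events over all integers $m$ and $\bar\sigma$. On the intersection, $\sup_{\mathcal M_m}|\LCI^{(N)}-\LCI|\to0$ for all $m,\sigma,\beta$. Both claims follow.

(c) Let $\lambda^n\to\lambda$. Fix $\mu$ and a pair $(\Pi,Z)$ of finite cost with $\Pi\sim\lambda$. By Skorokhod's theorem we may realize $\Pi_n\sim\lambda^n$ on the same space with $\Pi_n\to\Pi$ almost surely. Since $D(\Pi_n\|s_\mu(Z))\le C(1+|Z|)$, the cost of $(\Pi_n,Z)$ converges to that of $(\Pi,Z)$. Hence $\limsup\Delta_\beta(\lambda^n)\le\Delta_\beta(\lambda)$.

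For the reverse inequality, choose $\mu^n$ and $(\Pi_n,S_n)$ within $1/n$ of the infimum for $\lambda^n$. Pass to a subsequence realizing the lower limit. By compactness and Lemma~\ref{l:block}(a), we may assume that $(\Pi_n,S_n)\to(\Pi,S)$ in law and $\nu_{\mu^n}\to\nu_{b,\mu}$. Lower semicontinuity of both terms and Lemma~\ref{l:block}(b) give
\begin{equation}\label{e:lsc}
\liminf\Delta_\beta(\lambda^n)\ge D(P_S\|\nu_{b,\mu})+\beta\,\Ex D(\Pi\|S)\ge\Delta_\beta(\lambda).
\end{equation}

It remains to show $\lambda_\sigma\to\lambda_0$. Let $\eta_0$ be the noise-free posterior, so that $\eta(X')=\Ex[\eta_0(X)\mid X']$. For every bounded continuous $\psi$,
\[
\Ex|\eta_0(X)-\eta(X')|^2\le\Ex|\eta_0(X)-\psi(X')|^2\to\Ex|\eta_0(X)-\psi(X)|^2\qquad(\sigma\to0).
\]
Such $\psi$ are dense in $L^2(P_X)$. So $\eta(X')\to\eta_0(X)$ in $L^2$.
\end{proof}

\subsection{The Zero Set}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
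(a) If $\lambda=\nu_{b,\mu}$, take $S=\Pi$ and use Lemma~\ref{l:block}(b). If $\Delta_\beta(\lambda)=0$, apply \eqref{e:lsc} to the constant sequence. This gives $S=\Pi$ and $P_S=\nu_{b,\mu}$.

(b) Two classes have different conditional laws of $X$, say classes $1$ and $2$. Gaussian convolution is injective, so $p_1\ne p_2$ for every $\sigma>0$. Suppose the gap is zero at some $\sigma>0$; by (a), this does not depend on $\beta$. All posterior probabilities are positive, so there is only one block and $\lambda_\sigma=\nu_\mu$. With $a=|\mu_1-\mu_2|$, for all real $t$,
\begin{equation}\label{e:hell}
\int p_1^{1-t}p_2^t=\int(s_1/w_1)^{1-t}(s_2/w_2)^t\,d\lambda_\sigma(s)=e^{t(t-1)a^2/2}.
\end{equation}
In particular $a>0$. Given $Y=2$, the variable $\Lambda=\log(p_2/p_1)(X')$ has law $\mathcal N(a^2/2,a^2)$.

We first show that $\sigma a$ does not depend on $\sigma$. Let $\mathcal X_y$ be the support of $X$ in class $y$, and $h_y(x)=\max_{u\in\mathcal X_y}\langle x,u\rangle$. By compactness, balls of radius $\epsilon$ centered in $\mathcal X_y$ have class probability bounded below. Hence
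\[
\big|\sigma^2\log p_y(x)+|x|^2/2-h_y(x)\big|\le\epsilon|x|+C_{\epsilon,\sigma}.
\]
Put $\psi(\xi)=h_2(\xi)-h_1(\xi)-|\xi|^2/2$. For $t\ge1$ we obtain
\[
\big|\sigma^2\log(p_1^{1-t}p_2^t)(t\xi)-t^2\psi(\xi)\big|\le2\epsilon t^2|\xi|+C'_{\epsilon,\sigma}\,t(1+|\xi|).
\]
Substitute $x=t\xi$, apply Laplace's principle as $t\to\infty$, and then let $\epsilon\to0$. This gives $\sigma^2t^{-2}\log\int p_1^{1-t}p_2^t\to\max\psi$. By \eqref{e:hell}, $\sigma a=\varrho:=\sqrt{2\max\psi}$. This number is positive and depends only on the supports.

Now suppose the gap is zero along a sequence $\sigma\to0$. Given $Y=2$, the variable $\sigma^2\Lambda$ has law $\mathcal N(\varrho^2/2,\sigma^2\varrho^2)$, so it tends to $\varrho^2/2$ in probability. On the other hand, Laplace's principle gives
\[
\sigma^2\log p_y(X+\sigma G)\to-\tfrac12\operatorname{dist}(X,\mathcal X_y)^2
\]
pointwise. Therefore $\operatorname{dist}(X,\mathcal X_1)=\varrho$ almost surely given $Y=2$.

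This level set is Lebesgue-null. Indeed, the gradient of a Lipschitz function vanishes almost everywhere on a level set, while the gradient of the distance has norm one almost everywhere outside $\mathcal X_1$. This contradicts the existence of a density for $X$.
\end{proof}

\subsection{The Worst-Case Gap}

Write $r=K-1$ and $L=\log\beta$, with $\beta$ large. The means lie in an affine subspace of dimension $r$, and $\nu_\mu$ does not involve the orthogonal directions. By Lemma~\ref{l:lift}, we may work in a latent space of dimension $r$. All constants below depend only on $w$.

\begin{proof}[Proof of Proposition~\ref{p:size}, upper bound]
Take the latent space $\{z\in\R^K:\sum_yz_y=0\}$, with orthogonal projection $\mathsf P$ from $\R^K$. Set
\[
\mu_y=a\,\mathsf Pe_y,\qquad a^2=\frac{rL}{K+2}.
\]
Then $s_\mu(z)_y\propto w_ye^{az_y}$. Given $\Pi\sim\lambda$, let $y^*$ maximize $\Pi_y/w_y$, and let $\kappa\le1/\min_yw_y$ be the maximum. Define
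\[
t_y=\max(\Pi_y,\kappa w_y/\beta),\qquad u_y=\log\frac{\kappa w_y}{t_y},\qquad\tau_y=e^{(u_y-L)/2},\qquad U=\sum_yu_y.
\]
We have $0\le u_y\le L$, $u_{y^*}=0$, $\tau_y\le1$ and $t_y\tau_y^2=\kappa w_y/\beta$. Let $\xi_{y^*}=0$, and let the other $\xi_y$ be independent and uniform on $[-\tau_y,\tau_y]$. Put $Z=\mathsf P(\xi-u)/a$, so that $s_\mu(Z)_y\propto t_ye^{\xi_y}$. The following estimates are conditional on $\Pi$.

Since $t_y\ge\Pi_y$, $\Ex\xi_y=0$, $\Ex e^{\xi_y}\le1+\tau_y^2$ and $\log x\le x-1$,
\[
\Ex D(\Pi\|s_\mu(Z))\le\Ex\log\sum_yt_ye^{\xi_y}\le\sum_yt_y(1+\tau_y^2)-1\le\frac{2\kappa}{\beta}.
\]
The variable $Z$ is uniform on a parallelepiped of volume $K^{-1/2}a^{-r}\prod_{y\ne y^*}2\tau_y$. Thus
\[
-h(Z)=\frac{rL-U}{2}+r\log a+O(1).
\]
Because $u\ge0$, we have $|\mathsf Pu|^2=|u|^2-U^2/K\le\frac rK|u|^2\le\frac rKLU$. Consequently,
\[
\Ex|Z-\mu_{y^*}|^2=\frac{|\mathsf Pu|^2}{a^2}-\frac{2U}{K}+\frac{a^2r}{K}+\frac{\Ex|\mathsf P\xi|^2}{a^2}\le U+\frac{r^2L}{K(K+2)}+O(1).
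\]
Use $q_\mu(z)\ge w_{y^*}\varphi(z-\mu_{y^*})$. The terms in $U$ cancel, and
\[
D(P_{Z\mid\Pi}\|q_\mu)\le-h(Z)+\tfrac12\Ex|Z-\mu_{y^*}|^2+O(1)\le c_KL+\frac r2\log L+O(1).
\]
Averaging over $\Pi$ and using convexity of $D$ proves the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:size}, lower bound]
Let $\eta^0$ be uniform on all classes. For $j=1,\dots,K$, let $\eta^j$ be uniform on the classes other than $j$. Put
\[
\omega=\Big(\frac{r}{K+2}\Big)^2,\qquad\omega_0=1-\omega,\qquad\omega_j=\frac\omega K\ \ (j\ge1).
\]
Let $\lambda$ give mass $\omega_j$ to $\eta^j$. Its mean is uniform.

\emph{Step 1: reduction to integrals.} Fix $\mu$ and define
\[
\Xi_j=\int q_\mu(z)\,e^{-\beta D(\eta^j\|s_\mu(z))}dz\le1,\qquad\Sigma=-\sum_{j=0}^K\omega_j\log\Xi_j .
\]
For any pair $(\Pi,Z)$ with $\Pi\sim\lambda$,
\[
D(P_Z\|q_\mu)=\sum_j\omega_jD(P_{Z\mid\Pi=\eta^j}\|q_\mu)-I(\Pi,Z),\qquad I(\Pi,Z)\le\log(K+1).
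\]
The Donsker--Varadhan inequality for each $j$ gives $\mathcal T_\beta(\lambda,\nu_\mu)\ge\Sigma-\log(K+1)$. We must bound $\Sigma$ from below, uniformly in $\mu$. As $c_K<K$, we may assume $\Sigma\le KL$. Then $\Xi_j\ge\beta^{-C}$ for all $j$.

\emph{Step 2: the means span a large simplex.} We claim that
\begin{equation}\label{e:vol}
v:=|\det(\mu_1-\mu_K,\dots,\mu_r-\mu_K)|\ge cL^{r/2}.
\end{equation}
The region where $\beta D(\eta^j\|s_\mu(z))>(C+1)L$ contributes at most $\beta^{-C-1}$ to $\Xi_j$. The region where $\min_y|z-\mu_y|^2>4(C+1)L$ has $q_\mu$-mass at most $2^{r/2}\beta^{-C-1}$. For large $\beta$, there is therefore a point $z^j$ outside both regions.

By Pinsker's inequality, $s_\mu(z^j)=\eta^j+o(1)$. For $j\ge1$, the log-sum inequality also gives
\[
s_\mu(z^j)_j\le-\log\big(1-s_\mu(z^j)_j\big)\le D(\eta^j\|s_\mu(z^j))\le(C+1)L/\beta .
\]
Since $s_\mu(z^0)$ is nearly uniform, the numbers $|z^0-\mu_y|^2$ agree up to $o(1)$. All of them are therefore $O(L)$. Each $z^j$ is within $O(\sqrt L)$ of some mean, so $|z^j-z^0|=O(\sqrt L)$.

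Consider the $r\times r$ matrix with entries
\[
\langle\mu_y-\mu_K,z^j-z^0\rangle=\log\frac{s_\mu(z^j)_y}{s_\mu(z^j)_K}-\log\frac{s_\mu(z^0)_y}{s_\mu(z^0)_K},\qquad1\le y,j\le r.
\]
Its off-diagonal entries are $o(1)$ and its diagonal entries are at most $-L/2$. Its determinant thus has absolute value at least $c'L^r$. By Hadamard's inequality, this absolute value is at most $v\prod_{j\le r}|z^j-z^0|$. This proves \eqref{e:vol}.

\emph{Step 3: Dirichlet integrals.} For $t\in\R^K$ with $\sum_yt_y=1$, put
\[
\Omega(t)=\frac12\sum_{y<y'}t_yt_{y'}|\mu_y-\mu_{y'}|^2 .
\]
Completing the square gives $\prod_y\varphi(z-\mu_y)^{t_y}=\varphi(z-\sum_yt_y\mu_y)\,e^{-\Omega(t)}$. Since $\varphi(z-\mu_y)=Kq_\mu(z)s_\mu(z)_y$, it follows that
\[
q_\mu(z)\le e^{-\Omega(t)}\prod_ys_\mu(z)_y^{-t_y}.
\]
As $v>0$, the map $s_\mu$ is a bijection onto the open simplex, with $ds_1\cdots ds_r=v\prod_{y=1}^Ks_y\,dz$. Whenever all $\beta\eta^j_y-t_y$ are positive, we obtain
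\[
\Xi_j\le\frac{e^{-\Omega(t)}}{v}\cdot e^{\beta H(\eta^j)}\,\frac{\prod_y\Gamma(\beta\eta_y^j-t_y)}{\Gamma(\beta-1)} .
\]
Let $A$ be the support of $\eta^j$. By Stirling's formula, for fixed $t$, the factor after the dot is $O(\beta^{(3-|A|)/2-\sum_{y\in A}t_y})$.

For $j=0$, choose $t^0_y=1/K$. For $j\ge1$, choose
\[
t^j_j=-\frac{K+1}{K},\qquad t^j_y=\frac{2K+1}{Kr}\quad(y\ne j).
\]
These vectors sum to one and satisfy the positivity condition for large $\beta$. The exponents of $\beta$ are $-r/2$ for $j=0$ and $-r/2-(K+2)/(2K)$ for $j\ge1$. Therefore
\[
\Sigma\ge\Big(\frac r2+\omega\frac{K+2}{2K}\Big)L+\log v+\sum_j\omega_j\Omega(t^j)-O(1).
\]
The coefficient of $L$ is $c_K$. The sum of the $\Omega$ terms is zero for every $\mu$, because for $y\ne y'$,
\begin{align*}
\sum_j\omega_jt^j_yt^j_{y'}
&=\frac{1-\omega}{K^2}+\frac\omega K\left[(K-2)\frac{(2K+1)^2}{K^2r^2}-\frac{2(K+1)(2K+1)}{K^2r}\right]\\
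&=\frac1{K^2}\left[1-\omega\,\frac{r^2+3(2K+1)}{r^2}\right]=0 .
\end{align*}
The last step uses $r^2+3(2K+1)=(K+2)^2$. Together with \eqref{e:vol}, this gives $\Sigma\ge c_KL+\frac r2\log L-O(1)$.

\emph{Step 4: realization by data.} Take $K+1$ disjoint cubes. Choose cube $j$ with probability $\omega_j$, and then draw $X$ uniformly from it and $Y$ independently from $\eta^j$. For these data, $\lambda_0=\lambda$. Dilating $X$ by $1/\epsilon$ has the same effect on the posterior law as replacing $\sigma$ by $\epsilon\sigma$. By Proposition~\ref{p:main}(c), the gap of the dilated data at any fixed $\sigma$ tends to $\Delta_\beta(\lambda)$ as $\epsilon\to0$.
\end{proof}

\subsection{The Enlarged Latent Mixture}

\begin{proof}[Proof of Proposition~\ref{p:fix}]
The admissible matrices $W$ form a compact set, and row $y$ has an entry of at least $w_y/M$. On $\mathcal M_m$, the per-sample losses are thus again continuous with a uniform quadratic bound. As in Proposition~\ref{p:main}(b), the iterated limit equals $\inf\LCI$. This is at least $\LIB$ by Proposition~\ref{p:id}.

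For the upper bound, let $\Pi=\eta(X')$ and $V=(\lfloor n\sqrt{\Pi_y}\rfloor)_y\in\{0,\dots,n\}^K$. Two distinct values of $V$ cannot differ by a constant vector, since one probability vector would then exceed another in every coordinate. Subtracting the smallest coordinate is therefore injective on these values. The result has a zero coordinate, so $V$ takes at most $K(n+1)^{K-1}\le M$ values.

Put $t_y=(V_y+1)^2/n^2$ and $\bar t=t/\sum_yt_y$. Then $0\le t_y-\Pi_y\le2\sqrt{t_y}/n$. Using $\log x\le x-1$ twice,
\[
D(\Pi\|\bar t)=\sum_y\Pi_y\log\frac{\Pi_y}{t_y}+\log\sum_yt_y\le\sum_y\frac{(t_y-\Pi_y)^2}{t_y}\le\frac{4K}{n^2}.
\]
Since $\bar t$ is a function of $V$, Gibbs' inequality gives $H(Y\mid V)-H(Y\mid X')\le4K/n^2$.

Number the values of $V$ by integers in $\{1,\dots,M\}$. Set $W_{yj}=\Pr(Y=y,V=j)$ and $\mu_j=Tje_1$. Let $Z=\mu_V+G'$, where $G'$ is a new independent standard normal vector. The model \eqref{e:mix} is then the true law of $(Z,Y)$. Hence $D(P_Z\|q)=0$ and
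\[
\Ex D(\Pi\|s(Z))=H(Y\mid Z)-H(Y\mid X')\le\frac{4K}{n^2}+H(V\mid Z).
\]
By Fano's inequality, $H(V\mid Z)\to0$ as $T\to\infty$. Eq.~\eqref{e:real} completes the proof.
\end{proof}

\end{document}
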